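# Learning Nash Equilibria through a Shared State and its Dependence on the Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers $N$ agents who observe a common state, have private actions and rewards, and seek a stationary $\epsilon$-Nash equilibrium of a discounted general-sum game. With unrestricted rewards, this takes $2^{\Omega(N)}$ samples. We show that the exponential dependence disappears when agents affect each other's rewards only through the shared state. The transition kernel may be an arbitrary unknown function of the joint action.

Let there be $S$ states, and fix the discount factor and the number of actions per agent. If rewards depend on the state transition alone, then $S^{\tilde O(1/\epsilon^2)}$ samples suffice **for every $N$**. For large $S$ and $N$, this exponent is optimal up to factors of $\log(1/\epsilon)$ and $\log\log S$. If each reward also depends on the agent's own action, then for fixed small $\epsilon$ a number of samples quasi-polynomial in $N$ and $S$ suffices. In this case $N^{\Omega(\min\{S,\log N\})}$ samples are necessary for $S\ge9$.

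The upper bounds hold along a single trajectory, at the cost of a factor equal to the hitting time of uniformly random play. Computation and communication are not restricted.

## 1 Introduction

A central question in multi-agent reinforcement learning (RL) is how the cost of learning grows with the number $N$ of agents. In a widely used model, the agents observe the transitions of one environment, while their actions and rewards stay private. Policy evaluation in this model is well understood. Following the finite-time analysis in [2], Wang et al. [1] proposed a temporal-difference tracker whose limiting error bound does not scale with $N$, and one-shot averaging was later shown to match centralized learning [3]. The authors of [1] close by pointing to more general multi-agent problems. We ask whether their dependence on $N$ can be attained when the policy has to be learned.

When agents pursue their own rewards, the standard goal is a Nash equilibrium. Finding one takes exponentially many payoff queries in $N$, even with one state and two actions [4, 5, 6]. Accordingly, general upper bounds scale with the number of joint actions [8].

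Better bounds have required a weaker goal or more structure. Correlated equilibria can be learned with polynomially many samples [7]. For Nash equilibria of potential games, sample and iteration bounds polynomial in $N$ are available [7, 9, 10]. Other results assume that each agent has little influence on an aggregate [11, 12], or that the interaction is of mean-field type [13]. To the best of our knowledge, no subexponential bound was known for Nash equilibria with conflicting interests and an arbitrary transition kernel.

We show that for a state space of moderate size, an arbitrary kernel does not cause exponential hardness. What matters is how the rewards depend on the actions. For fixed small accuracy, discount factor and number of actions, the picture is as follows.

| Reward of agent $n$ | Dependence on $N$ | Source |
|---|---|---|
| $r^n(s,s')$ | none | Theorem 2 |
| $r^n(s,a^n,s')$ | $N^{\Theta(S)}$ for $9\le S\le\log N$, and at most quasi-polynomial in $N$ and $S$ | Theorems 3 and 4 |
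| $r^n(s,\boldsymbol a,s')$ | $2^{\Omega(N)}$ | [6] |

Both upper bounds rest on a fixed-point theorem: there is an approximate equilibrium in which all but a few agents respond to one sparse forecast of the next state.

Several ingredients come from earlier work. That few independent players can be pivotal for a public outcome is classical [14]. Sparse approximation of distributions is a familiar tool in games [15, 16], but a fixed-point argument needs a continuous form of it. We obtain one from exponential perturbations, using a tie-counting idea from graph decomposition [17]. Our test for profitable deviations adapts hashing from sketching and junta testing [18, 19]. The lower bounds use [6] and a variant of the hidden-path construction of [20].

**Notation.** The probability simplex on a set $\mathcal Y$ is $\Delta(\mathcal Y)$, and $[A]:=\{1,\dots,A\}$. The Euclidean norm is $\|\cdot\|$, and $x^+:=\max\{x,0\}$. Logarithms are natural unless indicated. The letters $c,C$ denote positive absolute constants that may change between occurrences.

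## 2 Preliminaries

### 2.1 Multi-agent MDPs, value functions, and equilibria

There are $N$ agents, each with $A\ge2$ actions, and a set $\mathcal S$ of $S$ states. At state $s$, the joint action $\boldsymbol a$ produces a public *outcome* $y\sim p(\cdot|s,\boldsymbol a)$ in a set $\mathcal Y$ of size $Y\ge2$. The next state is a known function $\sigma(y)$. The model of [1] is the case $y=s'$, for which $Y=S$. Agent $n$ privately receives a reward $r^n(s,\boldsymbol a,y)\in[0,1]$. Neither $p$ nor the reward functions are known.

A *profile* $x=(x^n)_n$ assigns a mixed action to each agent, and these are played independently. Let $q_s(x)$ be the law of the outcome when $x$ is played at $s$. Let $q_s^{n,b}(x)$ be this law when agent $n$ plays action $b$ instead. A *policy* $\pi=(\pi_s)_s$ consists of one profile per state. Its value to agent $n$ is $V^n_\pi(s):=\mathbb E_\pi[\sum_{t\ge0}\gamma^tr^n_t\,|\,s_0=s]$, where $\gamma\in[0,1)$.

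The *gap* of agent $n$ is the largest increase in $V^n(s)$ that it can obtain, over all $s$, by changing its own policy. A policy is an *$\epsilon$-Nash equilibrium* if every gap is at most $\epsilon$.

Let $Q^n_\pi(s,b)\in[0,1]$ be $1-\gamma$ times the return of agent $n$ when it plays $b$ at $s$ and $\pi$ is otherwise followed. Define
$$\mathrm{reg}^n_\pi(s):=\max_bQ^n_\pi(s,b)-\langle\pi^n_s,Q^n_\pi(s,\cdot)\rangle .$$
We use three standard facts.

- **(F1)** The gap of agent $n$ is at most $\max_s\mathrm{reg}^n_\pi(s)/(1-\gamma)^2$.
- **(F2)** If the one-step law of the actions and the outcome changes by at most $\beta$ in $\ell_1$ at every state, then values change by at most $\beta/(2(1-\gamma)^2)$.
- **(F3)** With probability $1-\delta$, the empirical law of $C\beta^{-2}(Y+\log(1/\delta))$ i.i.d. outcomes has $\ell_1$ error at most $\beta$.

### 2.2 Random perturbations of a profile

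Under a profile $x$, a function of the joint action has an orthogonal Hoeffding decomposition $f=\sum_{U\subseteq[N]}f_U$ [21, Ch. 8]. The term $f_U$ depends only on the actions in $U$, and has mean zero in each of them. Write $\|f_U\|_x$ for its $L^2(x)$ norm, and $f_U(x')$ for its mean under another profile $x'$.

A random profile $x'$ is a *$\varrho$-perturbation* of $x$ if its components are independent, $\mathbb Ex'^n=x^n$, and
$$\mathbb E\langle x'^n,h\rangle^2\le\varrho\,\langle x^n,h^2\rangle\quad\text{whenever }\langle x^n,h\rangle=0 .$$

**Lemma 1.** *For a $\varrho$-perturbation, the random variables $f_U(x')$ are orthogonal, and $\mathbb Ef_U(x')^2\le\varrho^{|U|}\|f_U\|_x^2$.*

## 3 Shared-state coupling and decentralized equilibrium search

### 3.1 Agents coupled through a shared state

**Assumption 1** (*Coupling*). *Each reward has the form $r^n(s,a^n,y)$.*

We call these *own-action rewards*. If they do not depend on $a^n$ either, we call them *outcome rewards*. Nothing is assumed about how $p$ depends on the joint action, or about how the interests of different agents are related.

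**Assumption 2** (*Reachability*). *If all agents play uniformly at random, the expected time to reach any state from any other is at most $t_{\rm hit}$.*

A *probe* at $s$ consists of playing uniformly until $s$ is reached, playing a chosen profile once, and recording the outcome. It costs at most $1+t_{\rm hit}$ transitions in expectation.

For a target accuracy $\epsilon\in(0,1]$, set
$$\xi:=\frac{\epsilon(1-\gamma)^2}{20},\qquad\zeta:=(1-\gamma)\xi,\qquad\lambda:=\frac{\xi^2}{2A}.$$
Let $\mathcal G_D$ be the set of mixed actions whose entries are multiples of $1/D$ and are at least $\lambda$.

### 3.2 Decentralized equilibrium search

The agents follow a common protocol, share random bits, and communicate over a connected graph. They probe a list of profiles at each state, and then vote on the policies that can be assembled from the lists. Section 4 specifies the lists, the probes and the approval rules.

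---
**Algorithm 1** List, probe, and approve

1. **Repeat** the following *pass*:
   - Each agent fixes a table $\tilde r^n$, equal to $r^n$ on the entries it has seen and to $0$ elsewhere.
   - For each $s$, build a list $\mathcal L_s$ of profiles and probe each of them at $s$.
2. **Until** no agent sees a new entry of its table in these probes.
3. Each agent approves or rejects each policy in $\prod_s\mathcal L_s$, using its own observations from the last pass.
4. **Output** the first policy approved by all agents.

---

The agents exchange only votes and restart flags. They never transmit an action or a reward.

### 3.3 Fixed-point characterization

An agent with no influence on the outcome needs only a forecast $w\in\Delta(\mathcal Y)$ to choose its action. Define its *default response* by
$$\varphi^n_s(w)(b):=(1-\xi)\frac{\exp(\alpha\langle r^n(s,b,\cdot),w\rangle)}{\sum_{b'}\exp(\alpha\langle r^n(s,b',\cdot),w\rangle)}+\frac\xi A,\qquad\alpha:=\frac{\log A}{\xi}. \tag{1}$$
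This response is $2\xi$-optimal for the forecast rewards $\langle r^n(s,b,\cdot),w\rangle$. For outcome rewards it is uniform. The next lemma provides sparse forecasts that are regular enough for Kakutani's theorem.

**Lemma 2** (Sparse forecasts). *Let $\boldsymbol R\in[0,1]^{M\times Y}$. There is a correspondence $\mathcal W$ from $\Delta(\mathcal Y)$ to itself, with nonempty convex values and closed graph, such that every $w\in\mathcal W(q)$ satisfies $\|\boldsymbol R(w-q)\|_\infty\le\xi$ and has at most $C\xi^{-2}\log(2M)\log^3(2Y)$ nonzero entries.*

**Theorem 1.** *Under As. 1, there are a policy $\pi$ and forecasts $(w_s)_s$ with the following properties.*

1. *For all $n$ and $s$, $\mathrm{reg}^n_\pi(s)\le8\xi$, and every action has probability at least $2\lambda$.*
2. *Each $w_s$ has at most $m:=\min\{Y,\ C\xi^{-2}\log(NA)\log^3(2Y)\}$ nonzero entries.*
3. *At each $s$, all but at most $k$ agents play $\varphi^n_s(w_s)$. Here $k:=\lceil A\xi^{-3}\log Y\rceil$ for own-action rewards, and $k:=\lceil A\xi^{-2}\log Y\rceil$ for outcome rewards.*

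Theorem 1 is proved in Appendix A, and Lemmas 1 and 2 in Appendices E and F.

## 4 Finite-sample analysis

Throughout this section, $\delta\in(0,1/2)$.

### 4.1 Outcome rewards

Theorem 1 leaves two sources of dependence on $N$. The $k$ exceptional agents have to be found, and the incentives of all $N$ agents have to be checked.

We never identify the exceptional agents. Set $D:=\lceil2Ak/\zeta\rceil$ and $\eta:=c\zeta^2\lambda^3/\log^2(2Y)$. In a *random profile*, each agent independently adopts the uniform mixed action with probability $1-\eta$, and otherwise adopts a uniformly drawn element of $\mathcal G_D$. About $\eta N$ agents then deviate needlessly, but their combined effect is small.

**Lemma 3** (Random lists). *Let $\pi_s$ be a profile with all probabilities at least $2\lambda$, in which all but at most $k$ agents play uniformly. With probability at least $\frac12(\eta/|\mathcal G_D|)^k$, a random profile $x$ satisfies*
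$$\|q_s(x)-q_s(\pi_s)\|_1\le\zeta,\qquad\max_{n,b}\|q^{n,b}_s(x)-q^{n,b}_s(\pi_s)\|_1\le\zeta. \tag{2}$$

Incentives are checked for a whole class of agents at once.

**Lemma 4** (Testing all deviations). *Fix $s$ and a profile $x$ with all probabilities at least $\lambda$. Let the agents be divided into classes by labels from a known set of size $L$. With $(A/\xi)^C(Y+\log(L/\delta))^2$ probes, one can compute a function $\hat\Gamma$ such that, with probability $1-\delta$,*
$$\Big|\hat\Gamma(\mathcal C,u)-\max_{n\in\mathcal C,\,b}\langle u,q_s^{n,b}(x)\rangle\Big|\le\frac\xi2$$
*for every nonempty class $\mathcal C$ and every $u\in[0,1]^{\mathcal Y}$. It is computed from the outcomes and the shared random bits. It is $1$-Lipschitz in the maximum norm of $u$ over the observed outcomes.*

Algorithm 1 is now specified as follows. Tables are rounded down to multiples of $\xi$, and an agent's label is its rounded table. Each list consists of independent random profiles. For each $x\in\mathcal L_s$, the agents run Lemma 4 and form an empirical law $\hat q_s(x)$ with $\ell_1$ error at most $\zeta$.

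To judge a policy $(x_s)_s$, an agent in class $\mathcal C$ computes the value $\hat V$ of its rounded table $\tilde r$ under the laws $\hat q_s(x_s)$. It sets $\hat u_s(y):=(1-\gamma)[\tilde r(s,y)+\gamma\hat V(\sigma(y))]$, and approves if
$$\hat\Gamma_{s,x_s}(\mathcal C,\hat u_s)-\langle\hat u_s,\hat q_s(x_s)\rangle\le12\xi\quad\text{for all }s. \tag{3}$$

**Theorem 2.** *Under As. 2 with outcome rewards, Alg. 1 returns an $\epsilon$-Nash equilibrium with probability at least $1-\delta$. Its expected number of transitions is at most*
$$(1+t_{\rm hit})\Big(S\log\frac2\delta\Big)^C\,Y^{C\kappa},\qquad\kappa:=\frac{A^2}{\xi^2}\log\frac{A\log(2Y)}{\xi}. \tag{4}$$
*Neither this bound nor the algorithm's parameters involve $N$.*

**Remark 1** (Teams). Suppose that the agents form $J$ known teams, and that each team shares a reward depending arbitrarily on $(s,\boldsymbol a,s')$. Let each team broadcast a Bernoulli bit whose mean is its observed reward. Appending these bits to $s'$ gives outcome rewards with the same values and with $Y=2^JS$. Theorem 2 thus covers any fixed number of competing teams, whatever their sizes.

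### 4.2 Own-action rewards

When actions carry private costs, even agents without influence have strict preferences, and the forecast matters. Here the agents know $N$ and have distinct identifiers.

Set $D:=\lceil4NAY/\xi^2\rceil$. The list $\mathcal L_s$ contains every profile of the following form. At most $k$ agents play elements of $\mathcal G_D$. The others play (1), computed from their tables, for a common forecast with at most $m$ nonzero entries, all multiples of $1/D$.

Each agent estimates $q_s^{n,b}(x)$ from the probes in which it played $b$. For each listed policy, these estimates define a single-agent MDP. The agent approves if its gap in that MDP is at most $10\xi/(1-\gamma)^2$.

**Theorem 3.** *Under As. 1 and 2, Alg. 1 returns an $\epsilon$-Nash equilibrium with probability at least $1-\delta$. With $m$ as in Theorem 1, its expected number of transitions is at most*
$$(1+t_{\rm hit})\Big(S\log\frac2\delta\Big)^C\Big(\frac{NAY}{\xi}\Big)^{C(m+A^2\xi^{-3}\log Y)}. \tag{5}$$

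For fixed $A$, $\gamma$ and $\epsilon$, the exponent in (5) is $O(\min\{Y,\log(2N)\log^3(2Y)\})$. Theorems 2 and 3 are proved in Appendices B and C, and Lemmas 3 and 4 in Appendices G and H.

## 5 Lower bounds

The following bounds apply even to a centralized learner who knows the reward functions.

**Theorem 4.** *There are absolute constants $c,\epsilon_0,N_0>0$ such that the following holds for every $\gamma\in[0,1)$ and $\epsilon\le\epsilon_0$. Consider games with $A=2$, $y=s'$ and $t_{\rm hit}\le2S$. Suppose that a learner observes at most $T$ transitions and returns an $\epsilon$-Nash equilibrium with probability at least $2/3$.*

*(a) If it does so for all such games with outcome rewards, where $S\ge\epsilon^{-2}$ and $N\ge\epsilon^{-2}\log S$, then*
$$T\ge S^{\,c/(\epsilon^2\log(1/\epsilon))}.$$

*(b) If it does so for all such games with own-action rewards, where $S\ge9$ and $N\ge N_0$, then*
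$$T\ge N^{\,c\min\{S,\log N\}}.$$

The proof is in Appendix D. For fixed $\gamma$, part (a) matches the exponent of (4) up to factors of $\log(1/\epsilon)$ and $\log\log S$. For fixed $\gamma$ and $\epsilon$, part (b) matches the exponent of (5) up to a constant when $S\le\log N$, and up to $O(\log^3S)$ when $S\le N$. In particular, no bound polynomial in both $N$ and $S$ is possible for own-action rewards.

## 6 Closing discussion

Independence of the number of agents extends from policy evaluation to equilibrium learning in general-sum games, provided that rewards depend only on a public outcome. Letting each reward depend on the agent's own action destroys this independence, but the cost remains quasi-polynomial.

These results concern samples only. Algorithm 1 votes on exponentially many policies in $S$, and we make no claim of computational or communication efficiency. The dependence on $A$ and $1-\gamma$ has not been optimized, and the correct power of $\log Y$ in (5) remains open.

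## Broader impact

This work is theoretical. It identifies which large multi-agent systems can be brought to equilibrium from limited data. An equilibrium need not be efficient or fair. The protocol also assumes honest participants, and its votes may leak information about private rewards.

## References

[1] G. Wang, S. Lu, G. B. Giannakis, G. Tesauro, and J. Sun. Decentralized TD tracking with linear function approximation and its finite-time analysis. *NeurIPS*, 2020.

[2] T. T. Doan, S. T. Maguluri, and J. Romberg. Finite-time analysis of distributed TD(0) with linear function approximation on multi-agent reinforcement learning. *ICML*, 2019.

[3] R. Liu and A. Olshevsky. Distributed TD(0) with almost no communication. arXiv:2104.07855.

[4] Y. Babichenko. Query complexity of approximate Nash equilibria. *J. ACM*, 2016.

[5] X. Chen, Y. Cheng, and B. Tang. Well-supported vs. approximate Nash equilibria: Query complexity of large games. *ITCS*, 2017.

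[6] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

[7] Z. Song, S. Mei, and Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*, 2022.

[8] Q. Liu, T. Yu, Y. Bai, and C. Jin. A sharp analysis of model-based reinforcement learning with self-play. *ICML*, 2021.

[9] D. Ding, C.-Y. Wei, K. Zhang, and M. R. Jovanović. Independent policy gradient for large-scale Markov potential games. *ICML*, 2022.

[10] P. Alatur, A. Barakat, and N. He. Independent policy mirror descent for Markov potential games: Scaling to large number of players. arXiv:2408.08075.

[11] M. Kearns and Y. Mansour. Efficient Nash computation in large population games with bounded influence. *UAI*, 2002.

[12] R. Cummings, M. Kearns, A. Roth, and Z. S. Wu. Privacy and truthful equilibrium selection for aggregative games. *WINE*, 2015.

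[13] H. Gu, X. Guo, X. Wei, and R. Xu. Mean-field controls with Q-learning for cooperative MARL. arXiv:2002.04131.

[14] N. I. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *J. Economic Theory*, 2000.

[15] R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. *EC*, 2003.

[16] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.

[17] G. L. Miller, R. Peng, A. Vladu, and S. C. Xu. Improved parallel algorithms for spanners and hopsets. *SPAA*, 2015.

[18] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[19] E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky. Testing juntas. *J. Computer and System Sciences*, 2004.

[20] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

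[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

# Supplementary Material

## A Proof of Theorem 1

For each $s$, apply Lemma 2 to the $NA$ rows $r^n(s,b,\cdot)$ to obtain $\mathcal W_s$. Given a policy $\pi$ and forecasts $w$, put
$$\Delta^n_s:=\max_bQ^n_\pi(s,b)-\langle\varphi^n_s(w_s),Q^n_\pi(s,\cdot)\rangle,\qquad\mu^n_s:=\frac{8\xi}{\max\{\Delta^n_s,8\xi\}}\in[8\xi,1].$$
Map $(\pi,w)$ to the set of all $(\pi',w')$ such that
$$w'_s\in\mathcal W_s(q_s(\pi_s)),\qquad\pi'^n_s=\mu^n_s\varphi^n_s(w_s)+(1-\mu^n_s)\beta^n_s,$$
where $\beta^n_s$ is any mixed action maximizing $Q^n_\pi(s,\cdot)$. The quantities $Q$, $\varphi$ and $\mu$ are continuous in $(\pi,w)$. The correspondence therefore has nonempty convex values and a closed graph. Let $(\pi,w)$ be a fixed point given by Kakutani's theorem.

At this point, $\mathrm{reg}^n_\pi(s)=\mu^n_s\Delta^n_s\le8\xi$. The entries of $\varphi^n_s$ are at least $\varphi_{\min}$, where $\varphi_{\min}:=\xi/A$ in general and $\varphi_{\min}:=1/A$ for outcome rewards. Every action thus has probability at least $8\xi\varphi_{\min}\ge2\lambda$. This proves property 1, and property 2 follows from Lemma 2.

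For property 3, fix $s$ and an agent $n$ who does not play its default. Then $\Delta:=\Delta^n_s>8\xi$. Write $q:=q_s(\pi_s)$, $q^b:=q_s^{n,b}(\pi_s)$ and $\theta:=\frac12\max_b\|q^b-q\|_1$. Consider
$$\bar Q(b):=(1-\gamma)\big[\langle r^n(s,b,\cdot),w_s\rangle+\gamma\langle V^n_\pi\circ\sigma,q\rangle\big].$$
We have $|\bar Q(b)-Q^n_\pi(s,b)|\le\theta+\xi$. The second term of $\bar Q$ does not depend on $b$, so the default is $2\xi$-optimal for $\bar Q$. Hence $\Delta\le4\xi+2\theta$, which gives $\theta\ge\Delta/4$. By Pinsker's inequality,
$$I(a^n;y)=\sum_b\pi^n_s(b)\,\mathrm{KL}(q^b\|q)\ge\frac{8\xi\varphi_{\min}}{\Delta}\cdot2\Big(\frac\Delta4\Big)^2\ge8\xi^2\varphi_{\min}.$$
The actions are independent, so $\sum_nI(a^n;y)\le I(\boldsymbol a;y)\le\log Y$. There are therefore at most $\log Y/(8\xi^2\varphi_{\min})\le k$ such agents. ∎

## B Proof of Theorem 2

**Cost.** All agents see the same pairs $(s,y)$, so there are at most $SY+1$ passes. Put $\delta':=\delta/(3(SY+1))$, and use lists of size
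$$K:=\big\lceil2(|\mathcal G_D|/\eta)^k\log(S/\delta')\big\rceil .$$
Run each estimate with failure probability $\delta'/(SK)$. There are $L\le(1+1/\xi)^{SY}$ labels. Since $|\mathcal G_D|\le(D+1)^A$ and $\zeta\ge\xi^{3/2}$, we have $(|\mathcal G_D|/\eta)^k\le Y^{C\kappa}$. Lemma 4 and (F3) now give (4).

**The good event.** Condition on the start of a pass, and let $\pi$ be the policy of Theorem 1 for the game with the rounded tables as rewards. With probability $1-3\delta'$, every list contains a profile satisfying (2), and all estimates have their stated accuracy. With probability $1-\delta$, this happens in every pass. Consider the last pass.

For a state $s$, a listed profile $x_s$ and a nonempty class $\mathcal C$, write
$$G(u):=\max_{n\in\mathcal C,\,b}\langle u,q_s^{n,b}(x_s)-q_s(x_s)\rangle,\qquad\hat G(u):=\hat\Gamma(\mathcal C,u)-\langle u,\hat q_s(x_s)\rangle .$$
Then $|\hat G-G|\le\xi$ on $[0,1]^{\mathcal Y}$. Both functions are $2$-Lipschitz in the maximum norm, and $\hat G$ depends only on the outcomes observed at $s$. For outcome rewards, an agent's regret equals $\max_b\langle u,q_s^{n,b}-q_s\rangle$, where $u(y)=(1-\gamma)[r(s,y)+\gamma V(\sigma(y))]$ is its *utility vector*.

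**Some policy is approved.** At each state, choose $x_s$ satisfying (2). Under $\pi$ and the rounded tables, all members of $\mathcal C$ have the same utility vector $u_s$. By (2), $G(u_s)\le8\xi+\zeta$. Also $\|\hat q_s(x_s)-q_s(\pi_s)\|_1\le2\zeta$, so (F2) gives $\|\hat u_s-u_s\|_\infty\le\xi$. Thus $\hat G(\hat u_s)\le8\xi+\zeta+2\xi+\xi\le12\xi$, which is (3).

**Every approved policy is an equilibrium.** Let $V$ and $u_s$ be the true value and utility vector of agent $n$ under an approved policy. In the last pass, its rounded table is within $\xi$ of $r^n$ on all observed pairs, and $\hat q$ is supported on those pairs. By (F2),
$$\|\hat V-V\|_\infty\le\frac{\xi}{1-\gamma}+\frac{\zeta}{2(1-\gamma)^2}=\frac{3\xi}{2(1-\gamma)} .$$
Hence $|\hat u_s-u_s|\le2\xi$ on observed outcomes. The regret of agent $n$ is then at most
$$G(u_s)\le\hat G(u_s)+\xi\le\hat G(\hat u_s)+5\xi\le17\xi .$$
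By (F1), its gap is at most $\epsilon$. ∎

## C Proof of Theorem 3

There are at most $NSAY+1$ passes. Each list has size
$$K\le(Y(D+1))^m\big((N+1)(D+1)^A\big)^k\le(NAY/\xi)^{C(m+Ak)} .$$
In a listed profile, every action has probability at least $\lambda$. Probe each profile $C\lambda^{-1}\xi^{-2}(Y+\log(NSAYK/\delta))$ times. By a Chernoff bound and (F3), with probability $1-\delta$ all estimates of $q_s^{n,b}(x)$ in all passes have $\ell_1$ error at most $\xi$. The total cost is at most (5).

On this event, (F2) shows that an empirical gap differs from the corresponding exact gap by at most $\xi/(1-\gamma)^2$, for any reward table. In the last pass, the empirical laws are supported on entries where $\tilde r^n=r^n$. The empirical gaps are therefore the same for both tables. Every approved policy thus has true gaps at most $11\xi/(1-\gamma)^2\le\epsilon$.

It remains to show that some policy is approved. Apply Theorem 1 to the tables $\tilde r^n$. Round the forecasts, without enlarging their supports, and the exceptional mixed actions to multiples of $1/D$. Since $1/D\le\lambda$, the resulting profiles are listed.

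An exceptional mixed action moves by at most $A/D$ in $\ell_1$, and a default by at most $2\alpha Y/D$. Summing over agents gives at most $3NAY/(\xi D)\le\xi$. By (F1) and (F2), the rounded policy has gaps at most $9\xi/(1-\gamma)^2$ for the tables $\tilde r^n$. Its empirical gaps are at most $10\xi/(1-\gamma)^2$, so it is approved. ∎

## D Proof of Theorem 4

A one-shot game with at most $S-1$ outcomes can be embedded as follows. The game is played at a hub state, and its outcome is the next state. Every other state pays nothing and jumps to a uniformly random state, so $t_{\rm hit}\le2S$. The value at the hub is the one-shot payoff times a constant that is at least $1$. Hence an $\epsilon$-Nash policy gives an $\epsilon$-Nash profile of the one-shot game. Unused agents receive zero reward and have no effect.

### D.1 Outcome rewards

We use the following theorem of Rubinstein [6], also discussed in [7]. *There is $\epsilon_1\in(0,1)$ such that any randomized algorithm that finds, with probability $2/3$, an $\epsilon_1$-Nash equilibrium of every $n$-player two-action game with payoffs in $[0,1]$ makes $2^{\Omega(n)}$ payoff queries.*

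Let $b$ be the largest power of two with $b\le(\epsilon_1/2\epsilon)^2$. Put $a:=\lfloor\log(S-1)/\log(2b)\rfloor\ge1$ and $n:=ab\le N$. Divide the players of a given game into $a$ blocks of size $b$, and let $\boldsymbol H$ be a $b\times b$ Hadamard matrix.

If $v\in[0,1]^b$ is the payoff vector of a block at the joint action played, then $\mu:=b^{-3/2}\boldsymbol H^\top v$ has $\|\mu\|_1\le1$. Let the block's outcome be a random signed coordinate vector $y$ with mean $\mu$. There are $(2b)^a\le S-1$ joint outcomes.

Player $i$ of the block receives $(1+(\boldsymbol Hy)_i)/2$, whose mean is $1/2+v_i/(2\sqrt b)$. An $\epsilon$-Nash profile of this game is an $\epsilon_1$-Nash profile of the given game. Each sample can be simulated with one payoff query. Thus $T\ge2^{\Omega(ab)}$, which proves (a).

### D.2 Own-action rewards

Set
$$d:=\min\Big\{\Big\lfloor\frac{S-1}2\Big\rfloor,\Big\lfloor\frac{\log_2N}8\Big\rfloor\Big\}\ge4,\qquad\rho:=N^{-1/8},\qquad K:=\big\lfloor c_0\,\rho^{1/2}(16\rho)^{-(d-2)/2}\big\rfloor,$$
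where $c_0$ is a small constant. For $N\ge N_0$, we have $K\ge N^{cd}+1$. We construct a vector field on $\mathbb R^d$ that is small only at the end of a hidden tube, and then a game whose equilibria reveal that end.

**Step 1: the tube.** Fix a smooth simple closed curve $\chi$ in $\mathbb R^2$, with unit speed and period $\ell\ge8$, such that $\chi(t)=(t,0)$ for $|t|\le2$. Let $\omega_1,\dots,\omega_{K+1}$ be i.i.d. uniform in the unit ball of $\mathbb R^{d-2}$ centered at $(2,0,\dots,0)$.

Define $\psi(t):=(t-1)^+\omega_1$ for $t\in[-1,2]$. On *lap* $j\in[K]$, where $t=2+(j-1+\theta)\ell$ with $\theta\in[0,1]$, define $\psi(t):=(1-\theta)\omega_j+\theta\omega_{j+1}$. Put $t_*:=2+K\ell$ and $\tau:=(\chi'(t),0)$. The *tube* consists of the points
$$z=(\chi(t),\psi(t))+h,\qquad t\in[-1,t_*],\quad h\perp\tau,\quad r:=\|h\|/\rho\le3 .$$
It lies in a ball of absolute radius $R_0$ about the origin. Its part with $t\ge t_*-1$ is the *target*. As $\rho$ is small, the first two coordinates of $z$ determine $t$ modulo $\ell$ smoothly.

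Let $\mathcal E$ be the event that $\|\psi(t)-\psi(t')\|\ge7\rho$ for all distinct $t\equiv t'\pmod\ell$. For a fixed such pair, the difference contains some $\omega_j$ with a coefficient of magnitude at least $1/2$. Its norm is therefore below $8\rho$ with probability at most $(16\rho)^{d-2}$. Since $\psi$ is $3$-Lipschitz, a net of $CK^2/\rho$ pairs suffices. Thus $\Pr(\mathcal E)\ge0.99$ for small $c_0$.

On $\mathcal E$, the coordinates $(t,h)$ of a point of the tube are unique. Outside $\mathcal E$, use the smallest admissible $t$.

**Step 2: the field.** Outside the tube, let $v(z):=-z$. For $t\in[1,t_*-1]$, let
$$v(z):=\begin{cases}(1-r)\tau-(2-r)h,&r\le2,\\ -(3-r)\tau-(r-2)z,&2\le r\le3.\end{cases} \tag{6}$$
On the target, interpolate linearly in $t$ between (6) and $-z$. For $t\in[-1,1]$, where $z=t\tau+h$, put $\mu:=(t+1)/2$ and
$$v(z):=a\tau-bh,\qquad a:=1-\mu\min\{r,2\},\qquad b:=1-\mu+\mu|2-r| . \tag{7}$$
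Formula (7) agrees with (6) at $t=1$ and with $-z$ at $t=-1$. Both formulas give $-z$ at $r=3$. On $\mathcal E$, the field is therefore continuous, and it is $(C/\rho)$-Lipschitz.

We claim that $\|v\|\ge c\rho$ outside the target. There are four cases.

- Outside the tube, $\|v(z)\|=\|z\|\ge3\rho$.
- In (6) with $r\le2$, we have $\|v\|^2=(1-r)^2+r^2(2-r)^2\rho^2\ge\frac34\rho^2$.
- In (6) with $r\ge2$, put $\theta:=r-2$. If $t\le2$, then $\langle z,\tau\rangle\ge1$, so $\|v\|\ge1$. Otherwise the last $d-2$ coordinates of $z$ have norm at least $1/2$, so $\|v\|\ge\max\{\theta/2,\,1-\theta-\theta R_0\}\ge c$.
- In (7), either $|a|\ge1/2$, or $\mu\min\{r,2\}\in[1/2,3/2]$. In the latter case $r\ge1/2$. Averaging $b\ge1-\mu$ and $b\ge1+\mu-\mu\min\{r,2\}$ gives $b\ge1/4$, so $\|v\|\ge\rho/8$.

Let $\hat v:=v/\|v\|_1$, with $\hat v:=0$ where $v=0$. Considering points inside and outside the tube separately gives
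$$\langle z,\hat v(z)\rangle\le R_0\quad\text{for all }z. \tag{8}$$

**Step 3: the game.** For each type $e\in\{\pm1\}^d$, take $n_0:=\lfloor N/2^d\rfloor$ agents with actions $\{0,1\}$. If a fraction $x_e$ of type $e$ plays $1$, put
$$z:=5R_0\sum_e(x_e-\tfrac12)^+\,e .$$
The outcome $y$ is one of the $2d$ signed coordinate vectors, drawn by a fixed rule so that its mean is $\hat v(z)$. An agent of type $e$ receives $(1+\langle e,y\rangle)/2$ for action $1$, and $3/4$ for action $0$.

Assume $\mathcal E$, and consider a $\frac1{40}$-Nash profile. Let $\bar z$ be the point given by its mean fractions $\bar x_e$. We claim that $\bar z$ lies in the target.

Suppose not, and put $\bar v:=\hat v(\bar z)$. Step 2 gives $\|\hat v(z)-\bar v\|_1\le C\sqrt d\,\rho^{-2}\|z-\bar z\|$. Whatever one agent does, $\mathbb E\|z-\bar z\|\le C2^d\sqrt{d/n_0}$. Hence
$$\mathbb E\|\hat v(z)-\bar v\|_1\le CdN^{-1/16}\le\tfrac1{20}.$$
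For type $e$, the advantage of action $1$ is thus within $\frac1{40}$ of $\frac12(\langle e,\bar v\rangle-\frac12)$.

If $\langle e,\bar v\rangle\le\frac14$, this advantage is at most $-\frac1{10}$. Then $\bar x_e\le\frac14$, and the type does not contribute to $\bar z$. Some type has $\langle e,\bar v\rangle=1$. Its advantage is at least $\frac15$, so $\bar x_e\ge\frac78$. It follows that $\langle\bar z,\bar v\rangle\ge\frac{15}8R_0$, contradicting (8).

**Step 4: the target is hidden.** Suppose the learner takes at most $K-1$ samples at the hub. Its joint actions determine points $z_1,z_2,\dots$, and its output determines one further point $\bar z$.

Simulate the learner, answering its $i$th sample with the field obtained by deleting laps $i,\dots,K$. This answer depends only on $\omega_1,\dots,\omega_i$. The $i$th point of the simulation is therefore independent of $\omega_i,\omega_{i+1},\dots$. It lies in a given lap $j\ge i$ with probability at most $2(6\rho)^{d-2}$.

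Except with probability $2K^2(6\rho)^{d-2}\le0.01$, no such event occurs. The simulated and real runs then coincide, and $\bar z$ misses the target. By Step 3, the learner succeeds with probability at most $0.02$ on average over $\omega$, and hence for some $\omega$. Therefore $T\ge K\ge N^{cd}$. ∎

## E Proof of Lemma 1

If $n\in U$, then $f_U(x')$ is linear in $x'^n$ and vanishes at its mean $x^n$. Independence gives orthogonality. The map $h\mapsto\langle x'^n,h\rangle$ has $L^2$ operator norm at most $\sqrt\varrho$ on functions of mean zero. The map $f_U\mapsto f_U(x')$ is the tensor product of $|U|$ such maps. ∎

## F Proof of Lemma 2

Let $E_y$, $y\in\mathcal Y$, be i.i.d. standard exponential variables, and put $\Lambda:=\log(4Y)/\xi$. Define
$$\mathcal W(q):=\arg\max_{w\in\Delta(\mathcal Y)}\ \langle E,w\rangle-\Lambda\|\boldsymbol R(w-q)\|_\infty .$$
The objective is jointly continuous and is concave in $w$. So $\mathcal W$ has nonempty convex values and a closed graph. With probability at least $3/4$, we have $\max_yE_y\le\log(4Y)$. Comparing $w$ with $q$ then gives $\|\boldsymbol R(w-q)\|_\infty\le\xi$.

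Let $\mathcal Z$ be the convex hull of the rows of $\pm\Lambda\boldsymbol R$. By the minimax theorem, each $w\in\mathcal W(q)$ maximizes $\langle E-z,\cdot\rangle$ for some $z\in\mathcal Z$. It is thus supported on the maximal coordinates of $E-z$. We bound their number for all $z\in\mathcal Z$ at once.

Put $t:=\lceil32\Lambda^2\log(4Y)\rceil$. By sampling and Hoeffding's inequality, every $z\in\mathcal Z$ is within $1/4$ in $\ell_\infty$ of an average $z'$ of $t$ rows of $\pm\Lambda\boldsymbol R$. There are at most $(2M)^t$ such averages. If $E-z$ has more than $j$ maximal coordinates, then the $j+1$ largest coordinates of $E-z'$ lie within $1/2$ of one another.

Fix $z'$. Condition on the indices of the $j$ largest coordinates and on the values of all the others, whose maximum we call $\theta$. The top $j$ coordinates are then independent. By memorylessness, each stochastically dominates $\theta$ plus a standard exponential. They all lie below $\theta+1/2$ with probability at most $(1-e^{-1/2})^j\le2^{-j}$.

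For $j:=\lceil t\log_2(2M)\rceil+2$, the union over $z'$ has probability at most $1/4$. Some realization of $E$ therefore gives both accuracy $\xi$ and support size at most $j$. ∎

## G Proof of Lemma 3

Drop the index $s$. Round the exceptional mixed actions to $\mathcal G_D$, which is possible because $1/D\le\lambda$. Their total $\ell_1$ change is at most $kA/D\le\zeta/2$. The exceptional agents draw exactly these roundings with probability at least $(\eta/|\mathcal G_D|)^k$, independently of the other agents.

Let $x'$ agree with $\pi$ on the exceptional agents and with the random draws elsewhere. It suffices to show that, with probability $1/2$, the profile $x'$ satisfies (2) with $\zeta/2$ in place of $\zeta$. The set $\mathcal G_D$ is invariant under permutations of the actions, so its mean is uniform. By Jensen's inequality, $x'$ is an $\eta$-perturbation of $\pi$.

Write $q:=q(\pi)$. Outcomes with $q(y)=0$ never occur, since $\pi$ has full support. For the others, put
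$$f^y(\boldsymbol a):=\frac{p(y|\boldsymbol a)}{q(y)},\qquad W_j:=\sum_yq(y)\sum_{|U|=j}\|f^y_U\|_\pi^2 .$$

We use the general hypercontractivity theorem [21, Ch. 10]. *If all marginal probabilities are at least $\lambda$, $\nu>2$, and $0\le\theta\le\lambda^{1-2/\nu}/(\nu-1)$, then $\sum_U\theta^{|U|}\|f_U\|_\pi^2\le\|f\|^2_{L^{\nu/(\nu-1)}(\pi)}$.*

Take $\nu:=2+2\log Y$ and $\theta:=\lambda/\nu$. As $f^y$ has mean $1$ and lies in $[0,1/q(y)]$, the right-hand side is at most $q(y)^{-2/\nu}$. Therefore
$$\sum_j\theta^jW_j\le\sum_yq(y)^{1-2/\nu}\le Y^{2/\nu}\le e. \tag{9}$$

Let $\bar q^n(x'):=q(\pi^n,x'^{-n})$ and $e^{n,b}(x'):=q^{n,b}(x')-\bar q^n(x')$. Apply Lemma 1 together with $\|v\|_1^2\le\sum_yv(y)^2/q(y)$. This gives
$$\mathbb E\|q(x')-q\|_1^2\le\sum_{j\ge1}\eta^jW_j,\qquad\sum_n\mathbb E\|q(x')-\bar q^n(x')\|_1^2\le\sum_{j\ge1}j\eta^jW_j,$$
$$\sum_{n,b}\pi^n(b)\,\mathbb E\|e^{n,b}(x')-e^{n,b}(\pi)\|_1^2\le\sum_{j\ge2}j\eta^{j-1}W_j .$$
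The second bound collects the terms with $n\in U$. The third collects those with $n\in U$ and $|U|\ge2$, with action $b$ fixed and Lemma 1 applied to the other coordinates.

Finally,
$$q^{n,b}(x')-q^{n,b}(\pi)=[q(x')-q]-[q(x')-\bar q^n(x')]+[e^{n,b}(x')-e^{n,b}(\pi)] .$$
By (9) and $\eta\le\theta/4$, the largest error in (2) has second moment at most $C\eta/(\lambda\theta^2)$. This is at most $\zeta^2/8$ when the constant in $\eta$ is small. Markov's inequality completes the proof. ∎

## H Proof of Lemma 4

**One sketch.** Put $\beta:=c\xi^2\sqrt\lambda$ and $B:=\lceil CA^2/(\lambda^2\beta^4)\rceil$. Each agent independently draws a uniform injection $\iota_n:[A]\to[B]$. For each *cell* $j\in[B]$, let $x^{n,j}$ be the pure action $b$ if $\iota_n(b)=j$. If no action is mapped to $j$, let $x^{n,j}(b):=(Bx^n(b)-1)/(B-A)$. Then $\mathbb Ex^{n,j}=x^n$. If $\langle x^n,h\rangle=0$, then
$$\mathbb E\langle x^{n,j},h\rangle^2=\frac{\sum_bh(b)^2}B+\frac{(\sum_bh(b))^2}{B(B-A)}\le\varrho\,\langle x^n,h^2\rangle,\qquad\varrho:=\frac2{B\lambda}.$$

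In each probe, the shared bits assign an independent uniform cell to each label. An agent whose label receives cell $j$ plays $x^{n,j}$. Let $q_{\mathcal C,j}$ be the outcome law given the injections and given that class $\mathcal C$ receives cell $j$.

Fix $\mathcal C$ and $u$. Let $f(\boldsymbol a):=\langle u,p(\cdot|s,\boldsymbol a)\rangle$. Its first-order Hoeffding terms are $g_n(b)=\langle u,q_s^{n,b}(x)-q_s(x)\rangle$, and they satisfy $\sum_n\langle x^n,g_n^2\rangle\le1$.

For each fixed assignment of cells, the profile played is a $\varrho$-perturbation of $x$. Apply Lemma 1, and average over the cells of the other classes using Jensen's inequality. We obtain
$$\langle u,q_{\mathcal C,j}\rangle=\langle u,q_s(x)\rangle+\sum_{n\in\mathcal C}\langle x^{n,j},g_n\rangle+Z+Z_j,\qquad\mathbb EZ^2\le\varrho,\quad\mathbb EZ_j^2\le\varrho^2. \tag{10}$$
Here $Z$ collects the first-order terms of the other classes and does not depend on $j$, while $Z_j$ collects the higher-order terms. In particular, $\mathbb E\max_jZ_j^2\le4/(B\lambda^2)$.

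Call $n\in\mathcal C$ *heavy* if $\|g_n\|_\infty>\beta$, and *light* otherwise. The light terms in (10) are independent, centered and bounded by $\beta$, with total variance at most $\varrho$. Their sum $X_j$ therefore satisfies
$$\mathbb E\max_jX_j^4\le B(3\varrho^2+\beta^2\varrho)=\frac{12}{B\lambda^2}+\frac{2\beta^2}\lambda .$$

There are at most $H:=1/(\lambda\beta^2)$ heavy agents. Their cells are all distinct, except with probability $(AH)^2/B$. In that case, up to an error $2AH/B$, the heavy terms sum to $g_n(b)$ in cell $\iota_n(b)$ and to $0$ in each unoccupied cell. Unoccupied cells exist because $B>AH$. Also, $\max_{n\in\mathcal C,b}g_n(b)$ is nonnegative, and the light agents contribute at most $\beta$ to this maximum.

By Markov's inequality and the choice of $\beta$ and $B$, with probability at least $0.9$,
$$\Big|\max_j\langle u,q_{\mathcal C,j}\rangle-\max_{n\in\mathcal C,\,b}\langle u,q_s^{n,b}(x)\rangle\Big|\le\frac\xi8. \tag{11}$$

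**Amplification.** Use $R:=\lceil C(Y\log(1/\xi)+\log(L/\delta))\rceil$ independent sketches. With probability $1-\delta/2$, a majority of them satisfy (11) for each class and each $u$ in a $(\xi/8)$-net of $[0,1]^{\mathcal Y}$.

Probe each sketch $CB\xi^{-2}(Y+\log(LBR/\delta))$ times. By a Chernoff bound and (F3), with probability $1-\delta/2$ all empirical laws $\hat q_{\mathcal C,j}$ have $\ell_1$ error at most $\xi/8$.

Let $\hat\Gamma(\mathcal C,u)$ be the median over sketches of $\max_j\langle u,\hat q_{\mathcal C,j}\rangle$. It has the stated Lipschitz property, and its error on the net is at most $\xi/4$. The quantity it estimates is also $1$-Lipschitz in $u$, so the error is at most $\xi/2$ everywhere. ∎
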